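\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ran}{\operatorname{ran}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{The reverse Ritz inclusion: a short proof by a Neumann series and orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nisoli's reverse Ritz inclusion theorem. The theorem compares a bounded
operator on a separable complex Hilbert space with a finite-dimensional compression, outside a disc
whose radius bounds the discarded block. Under a condition on the product of the two couplings, it
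gives a resolvent bound, an inclusion of pseudospectra, and the equality of the eigenvalue counts
outside a circle. We obtain the first two from a Neumann series, with a smaller constant, and the
third from the orthogonality of negative and nonnegative powers of $z$ on the circle. The proof uses
no adjoint, homotopy or contour integral, and no spectral theory beyond the Jordan form of a matrix.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

The eigenvalues of a compression lie in a pseudospectrum of the operator it was taken from, but this
does not show that the compression has found all the large eigenvalues. Nisoli~\cite{Nisoli} proved
a converse which does, and which asks only for three norm bounds on what was discarded. The purpose
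of this note is to prove that theorem from first principles.

Let $A$ be a bounded operator on a separable complex Hilbert space $\Hs$, and let $Q:\C^k\to\Hs$ be
an isometry. Identify $\Hs_1=\ran Q$ with $\C^k$ through $Q$, and put $\Hs_2=\Hs_1^{\perp}$. On
$\Hs_1\oplus\Hs_2$ we write
\begin{equation}\label{eq:blocks}
  A=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad
  A_0=\begin{pmatrix}G_{11}&0\\0&G_{22}\end{pmatrix},
\end{equation}
so that $G_{11}=Q^{*}AQ$ is the compression. We abbreviate $zI-T$ to $z-T$ and set
$\Lambda_\varepsilon(T)=\{z:\norm{(z-T)^{-1}}\ge1/\varepsilon\}$, the norm being $\infty$ on the
spectrum. The root space of $T$ at $\lambda$ is $\bigcup_m\ker(T-\lambda)^m$, and its dimension is
the algebraic multiplicity of $\lambda$. Defining multiplicities by Riesz projections gives the same
count (Remark~\ref{rem:riesz}).

\subsection{The theorem}

\begin{mainthm}[Nisoli~\cite{Nisoli}]
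In the setting of~\eqref{eq:blocks}, suppose $\norm{G_{22}}\le\bar g$, $\norm{G_{12}}\le\gamma_1$ and
$\norm{G_{21}}\le\gamma_2$, and let $\sigma_{11}(z)$ be the least singular value of $G_{11}-z$.
\begin{enumerate}
\item[\textup{(i)}] If $\abs z>\bar g$ and $\sigma_{11}(z)(\abs z-\bar g)>\gamma_1\gamma_2$, then
$A-z$ is invertible and
\[
  \norm{(A-z)^{-1}}\le
  \frac{\sigma_{11}(z)+(\abs z-\bar g)+\gamma_1+\gamma_2}
       {\sigma_{11}(z)(\abs z-\bar g)-\gamma_1\gamma_2}.
\]
\item[\textup{(ii)}] If $R>\bar g$, $\varepsilon>0$ and $\varepsilon(R-\bar g)>\gamma_1\gamma_2$, then
\[
  \Lambda_\delta(A)\cap\{\abs z>R\}\subseteq\Lambda_\varepsilon(G_{11})\cap\{\abs z>R\},\qquad
  \delta=\frac{\varepsilon(R-\bar g)-\gamma_1\gamma_2}{\varepsilon+(R-\bar g)+\gamma_1+\gamma_2}.
\]
\item[\textup{(iii)}] If $\sigma_{11}(z)(\abs z-\bar g)>\gamma_1\gamma_2$ on the whole circle
$\abs z=R$, then $A$ has finitely many eigenvalues in $\{\abs z>R\}$, counted with algebraic
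multiplicity, and exactly as many as $G_{11}$.
\end{enumerate}
\end{mainthm}

Parts (i) and (ii) are proved in Section~\ref{sec:bound}, and part (iii) in Section~\ref{sec:count}.

\subsection{The argument}

The proof in~\cite[\S2]{Nisoli} bounds $A-z$ and its adjoint from below and appeals to the closed
range criterion for invertibility. It then differentiates the bound to get the monotonicity needed
for (ii). For (iii) it joins $A_0$ to $A$ by a path of operators, bounds their resolvents uniformly,
and shows that their Riesz projections vary continuously. It concludes by the stability of the rank
of a projection and the theory of Riesz projections of finite rank.

Here all three parts come from the factorisation $z-A=(z-A_0)(I-K)$. The operator $K$ exchanges
$\Hs_1$ and $\Hs_2$, and the hypothesis makes its square a strict contraction. This gives a formula
for the resolvent, and (i) and (ii) are two substitutions in the resulting estimate.

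For (iii), suppose a vector $x$ belongs to the spectrum outside the circle for one of $A$, $A_0$ and
to the spectrum inside it for the other. Then $(z-A)^{-1}x$ and $(z-A_0)^{-1}x$ are orthogonal
functions on the circle, and the factorisation allows this only for $x=0$. Linear algebra then
equates the two counts. No intermediate operator appears, and the little that is needed about
spectral subspaces is proved in Lemma~\ref{lem:split}.

\subsection{Related work}

Factoring out the diagonal is classical in Gershgorin theory; see~\cite{FeingoldVarga} for block
matrices. As noted in~\cite{Nisoli}, the invertibility in (i) follows
from~\cite[Prop.~1.13.3]{Tretter}. Besides homotopy, the usual way to a count is Rouch\'e's theorem
for a perturbation determinant or a Schur complement. That way needs a result such as the
Weinstein--Aronszajn formula~\cite[IV-\S6]{Kato} to turn orders of zeros into algebraic
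multiplicities.

Our count borrows from Wiener--Hopf factorisation. Lemma~\ref{lem:split} is the Riesz decomposition
for a circle~\cite[III-\S6.4]{Kato}, proved by the Wiener--Hopf device of separating powers. The
conclusion of Lemma~\ref{lem:orth} is a form of the matching condition on spectral subspaces in the
state space theory of canonical factorisation~\cite{BGKR}. Playing positivity against the
orthogonality of analytic and anti-analytic functions is also a familiar idea in that subject. For
the corresponding factorisation theorems see~\cite[Ch.~15]{BGKR}, on functions with positive real
part, and~\cite{HKR}, on strictly contractive perturbations of the identity on a circle. We use none
of these results. Our contribution is the observation that the orthogonality idea, applied to each
of the two blocks, proves (iii) directly.

%=======================================================================
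\section{The bound and the inclusion}\label{sec:bound}
%=======================================================================

\begin{lemma}\label{lem:bound}
Let $a,b>0$ satisfy $ab>\gamma_1\gamma_2$. If $\sigma_{11}(z)\ge a$ and $\abs z-\bar g\ge b$, then
$z-A_0$ and $z-A$ are invertible, and
\begin{equation}\label{eq:bound}
  \norm{(z-A)^{-1}}\;\le\;\frac{\max(a,b)+\max(\gamma_1,\gamma_2)}{ab-\gamma_1\gamma_2}
  \;<\;\frac{a+b+\gamma_1+\gamma_2}{ab-\gamma_1\gamma_2}.
\end{equation}
\end{lemma}

\begin{proof}
The inverses $S_1=(z-G_{11})^{-1}$ and $S_2=(z-G_{22})^{-1}=\sum_{n\ge0}z^{-n-1}G_{22}^{n}$ exist,
with $\norm{S_1}\le1/a$ and $\norm{S_2}\le1/b$. Hence
\begin{equation}\label{eq:factor}
  z-A=(z-A_0)(I-K),\qquad K=\begin{pmatrix}0&S_1G_{12}\\S_2G_{21}&0\end{pmatrix}.
\end{equation}
The norm of a block diagonal or block anti-diagonal operator is the larger of the norms of its two
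blocks. Since $K^2$ is block diagonal, $\norm{K^2}\le\gamma_1\gamma_2/(ab)<1$. So $I-K^2$ has an
inverse of norm at most $ab/(ab-\gamma_1\gamma_2)$, and $I-K$ has the inverse $(I-K^2)^{-1}(I+K)$.
Therefore
\[
  (z-A)^{-1}=(I-K^2)^{-1}\left[\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix}
  +\begin{pmatrix}0&S_1G_{12}S_2\\S_2G_{21}S_1&0\end{pmatrix}\right],
\]
and the two terms in the bracket have norms at most $\max(a,b)/(ab)$ and
$\max(\gamma_1,\gamma_2)/(ab)$.
\end{proof}

\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
For (i) take $a=\sigma_{11}(z)$ and $b=\abs z-\bar g$. For (ii) let $\abs z>R$ and
$z\notin\Lambda_\varepsilon(G_{11})$, so that $\sigma_{11}(z)>\varepsilon$. With $a=\varepsilon$ and
$b=R-\bar g$ the lemma gives $\norm{(z-A)^{-1}}<1/\delta$, that is, $z\notin\Lambda_\delta(A)$.
\end{proof}

%=======================================================================
\section{The count}\label{sec:count}
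%=======================================================================

\subsection{The two subspaces}

Let $\Gamma$ be the circle $\abs z=R>0$. By Fourier expansion, $L^2(\Gamma;\Hs)$ is the orthogonal
sum of the space $L_+$ of series $\sum_{n\ge0}c_nz^n$ and the space $L_-$ of series
$\sum_{n<0}c_nz^n$, with $c_n\in\Hs$. For a bounded operator $T$ on $\Hs$ with no spectrum on
$\Gamma$, put
\[
  V_\pm(T)=\{x\in\Hs:\ \text{the function }z\mapsto(z-T)^{-1}x\text{ on }\Gamma
  \text{ lies in }L_\pm\}.
\]
Both subspaces are invariant under $T$, which commutes with its resolvent, and their intersection is
$\{0\}$.

\begin{lemma}\label{lem:split}
The space $\Hs$ is the direct sum of $V_+(T)$ and $V_-(T)$. If $V_+(T)$ has finite dimension, it is
the direct sum of the root spaces of $T$ with $\abs\lambda>R$.
\end{lemma}

\begin{proof}
Given $x$, write $(z-T)^{-1}x=u_++u_-$ with $u_\pm\in L_\pm$. In the identity
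\[
  (z-T)u_+=x-(z-T)u_-
\]
the left side has no negative powers of $z$ and the right side has no positive ones, so both equal a
constant vector $y$. Then $y\in V_+(T)$ and $x-y\in V_-(T)$.

If $(T-\lambda)^mx=0$ with $x\ne0$, then $\lambda\notin\Gamma$ and
$(z-T)^{-1}x=\sum_{j=0}^{m-1}(z-\lambda)^{-j-1}(T-\lambda)^jx$. Expanding $(z-\lambda)^{-1}$ in a
geometric series shows that $x\in V_+(T)$ if $\abs\lambda>R$, and $x\in V_-(T)$ if $\abs\lambda<R$.
So $V_+(T)$ contains all root vectors of the first kind and none of the second. If it has finite
dimension, it is spanned by root vectors, by the Jordan form of the restriction of $T$ to it.
\end{proof}

\subsection{The comparison}

Assume now the hypothesis of (iii), and put $a=\min_\Gamma\sigma_{11}$ and $b=R-\bar g$. The minimum
is attained, so $ab>\gamma_1\gamma_2$ and $a,b>0$. By Lemma~\ref{lem:bound}, neither $A$ nor $A_0$
has spectrum on $\Gamma$.

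\begin{lemma}\label{lem:orth}
Under the hypothesis of \textup{(iii)}, $V_+(A)\cap V_-(A_0)=\{0\}$ and $V_+(A_0)\cap V_-(A)=\{0\}$.
\end{lemma}

\begin{proof}
Take $x$ in either intersection, and put $u=(z-A)^{-1}x$ and $v=(z-A_0)^{-1}x$. One of these
functions lies in $L_+$ and the other in $L_-$, and the same is true of their components $u_i$,
$v_i$ in $\Hs_i$. So $\norm{u_i}\le\norm{u_i-v_i}$ by Pythagoras, the norms being those of $L^2$.
But $u-v=Ku$ by~\eqref{eq:factor}, whence
\[
  \norm{u_1}\le\norm{S_1G_{12}u_2}\le\frac{\gamma_1}{a}\norm{u_2},\qquad
  \norm{u_2}\le\norm{S_2G_{21}u_1}\le\frac{\gamma_2}{b}\norm{u_1}.
\]
As $\gamma_1\gamma_2<ab$, this forces $u=0$, and so $x=0$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
By Lemma~\ref{lem:orth}, the projection onto $V_+(A_0)$ along $V_-(A_0)$ is injective on $V_+(A)$,
and likewise with $A$ and $A_0$ exchanged. The series for $S_2$ has only negative powers of $z$, so
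$V_+(A_0)=V_+(G_{11})\oplus\{0\}$. Therefore
\[
  \dim V_+(A)=\dim V_+(A_0)=\dim V_+(G_{11})\le k .
\]
By Lemma~\ref{lem:split}, applied to $A$ on $\Hs$ and to $G_{11}$ on $\C^k$, the first and the last
of these dimensions are the two counts.
\end{proof}

%=======================================================================
\section{Discussion}\label{sec:discussion}
%=======================================================================

The Main Theorem is now proved, and nothing above depends on the following remarks.

\begin{remark}
The first bound in~\eqref{eq:bound} improves the constant in (i) by a factor of up to two, and it can
be attained. Take $A=\bigl(\begin{smallmatrix}0&\gamma\\\gamma&0\end{smallmatrix}\bigr)$, $Q=e_1$,
$\bar g=0$, $\gamma_1=\gamma_2=\gamma$ and $a=b=z>\gamma\ge0$. The bound is then
$1/(z-\gamma)=\norm{(z-A)^{-1}}$, while (i) gives $2/(z-\gamma)$.
\end{remark}

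\begin{remark}\label{rem:riesz}
In the proof of Lemma~\ref{lem:split}, comparing constant terms in $x-y=(z-T)u_-$ shows that $x-y$ is
the coefficient of $z^{-1}$ in $(z-T)^{-1}x$, namely $\frac1{2\pi i}\oint_\Gamma(z-T)^{-1}x\,dz$. So
$V_-(T)$ and $V_+(T)$ are the Riesz subspaces for the spectrum inside and outside $\Gamma$. In
particular, the number in (iii) is the rank of the Riesz projection of $A$ for $\{\abs z>R\}$, and
the eigenvalues counted make up all the spectrum there~\cite[III-\S\S6.4--6.5]{Kato}.
\end{remark}

\begin{remark}
Let $P$ and $P_0$ be the Riesz projections of $A$ and $A_0$ for $\{\abs z>R\}$. Under the hypothesis
of (iii), our proof shows that $P_0$ itself maps $\ran P$ bijectively onto $\ran P_0$. This does not
come from the usual criterion $\norm{P-P_0}<1$, which can fail. For
$A=\bigl(\begin{smallmatrix}2&0\\t&0\end{smallmatrix}\bigr)$, $Q=e_1$ and $R=1$, the hypothesis holds
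for every $t$, with $\bar g=\gamma_1=0$, while $P=A/2$ and $\norm{P-P_0}=\abs t/2$.
\end{remark}

The orthogonality in Lemma~\ref{lem:orth} uses that the contour is a circle, as it is in the Main
Theorem. The count for general Jordan curves and the estimate of $\norm{P-P_0}$ are separate results
of~\cite[\S2.3]{Nisoli}, and we have not reproved them.

\end{document}
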